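# The Complexity of Minimally Artificial Price-Match Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Day and Lubin price valid cuts of a combinatorial auction as artificial items. Their MAP rule selects the price-match equilibrium that uses the least artificial pricing. For explicitly listed XOR bids, we show that the associated decision problem is $\Sigma_2^p$-complete, and we determine how well the minimum can be approximated with an integer programming solver. Let $N$ be the total size of all bundles bid on and $n$ the number of winners. One compact mixed-integer program and $n+1$ winner determinations yield an exact price-match equilibrium within a factor $(n^2+3)N=O(N^3)$ of the minimum. For every fixed $\delta\in(0,1)$, a factor of $N^{3-\delta}$ is $\Sigma_2^p$-hard, even for single-minded bidders and unique items. A factor of $N^{1-\delta}$ remains $\Sigma_2^p$-hard for strong-substitutes bidders with bundles of at most three items, in markets where the efficient allocation and the VCG and minimum-revenue core payments take polynomial time. Both lower bounds hold even if only the payments are required.

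## 1. Introduction

A Walrasian equilibrium (WE) clears a market with one price per item. In a combinatorial auction (CA) such prices may not exist. When they do, they may charge a winner more than her rivals could pay in her absence. Day and Lubin (2025) address both problems by treating valid inequalities of the winner determination problem (WDP) as *artificial items* with their own prices. They prove that every CA then has a *price-match equilibrium* (PME). This is a WE of the augmented market whose revenue can still be collected, at the same prices and within the bids, after any one bidder leaves.

A CA may have many PMEs. Day and Lubin recommend a *minimally artificial* PME (MAP), which minimizes the artificial charges summed over all bids. They compute it with a mixed-integer program (MIP) whose exponentially many validity constraints are generated by solving WDPs. They expect superpolynomial running time because the WDP is NP-hard, and they suggest seeking specialized algorithms, including for restricted preferences.

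NP-hardness alone would not set MAP apart. The Vickrey-Clarke-Groves (VCG) and minimum-revenue core (MRC) rules also require winner determination, and auctioneers accept that cost. We therefore ask whether an auctioneer who can solve integer programs can compute MAP with polynomially many solves of polynomial size.

She cannot, unless the polynomial hierarchy collapses, and we determine how close she can come. Deleting all validity constraints from the MAP formulation and then repairing the solution gives an exact PME with at most $O(N^3)$ times the minimum artificiality. Here $N$ is the total size of the bundles bid on (Theorem 1). Any fixed improvement of the exponent is $\Sigma_2^p$-hard (Theorem 2). Barring a collapse, polynomially many rounds of constraint generation thus guarantee no better exponent than generating no constraints at all.

Restricting preferences to substitutes does not remove the difficulty. For assignment valuations, a natural WE exists and the WDP is a bipartite matching problem. The VCG payments are then PME payments. Yet MAP remains $\Sigma_2^p$-hard to approximate within $N^{1-\delta}$, even when no bundle has more than three items (Theorem 3).

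## 2. Background and Related Literature

Bikhchandani and Mamer (1997) characterize the existence of a WE by integrality of the linear relaxation of the WDP. Lahaie and Lubin (2025) enlarge the price space with monomial terms, and Emadikhiav and Day (2024) do so with clique cuts. PME and MAP are due to Day and Lubin (2025). We know of no earlier complexity classification or approximation guarantee for MAP.

Day and Raghavan (2007) separate core constraints by solving a WDP. With the ellipsoid method (Grötschel et al. 1981), MRC payments therefore need only polynomially many WDP calls. One step of our repair procedure lowers all of a bidder's prices by a common amount. This is the familiar truncation behind bidder-optimal core outcomes (Ausubel and Milgrom 2002, Day and Milgrom 2008). Day and Lubin's proof that PMEs exist also lowers the payment of an unmatched bidder.

The closest hardness result in market design is that of Bichler and Waldherr (2022), who prove $\Sigma_2^p$-hardness of core pricing in exchanges with budget constraints. Our markets have one seller and no budgets, so the core is nonempty and the outcome sought always exists. Grüne et al. (2026a) study Stackelberg pricing at the same level of the hierarchy.

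Price matching also resembles *partial inverse optimization*, in which costs are adjusted so that some optimal solution uses or avoids given elements. Building on work of Johannes and Orlin, Grüne et al. (2026b) prove $\Sigma_2^p$-completeness of the bounded version for a large class of NP-hard base problems. That theorem concerns exact feasibility under freely chosen bounds. Here the bounds are tied to equilibrium surpluses, the question is the approximation ratio, and in Theorem 3 winner determination is easy.

Inapproximability at the second level was studied by Umans (1999). Our reductions use two classical encodings of satisfiability: conflicts between literal occurrences (Karp 1972), and paths avoiding forbidden pairs (Gabow et al. 1976).

## 3. Model Preliminaries

Proofs of the numbered results appear in Appendix A unless given in the text.

### 3.1. Winner Determination

A seller has a supply vector $c$. There are $K$ explicitly listed bids. Bid $k$ belongs to bidder $i(k)$ and offers a rational amount $b_k\ge0$ for a nonempty bundle $a^k$, the $k$th column of a matrix $A$. Write $|a^k|$ for the number of units in the bundle, and put
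$$N=\sum_k|a^k|.$$

An *allocation* is a vector $x\in\{0,1\}^K$ with $Ax\le c$ that accepts at most one bid per bidder. Fix an efficient allocation $x^*$, that is, one maximizing $bx$. It has $n$ winners, and $k_i$ denotes the winning bid of winner $i$.

### 3.2. Payments, Prices, and Equilibrium

Let $p\ge0$ be the natural item prices and $\phi_k\ge0$ the total artificial charge on bid $k$. Bids are priced at $\pi=pA+\phi$. Winner $i$ pays $\rho(i)=\pi_{k_i}$ and has surplus $s_i=b_{k_i}-\rho(i)$. A losing bidder has $s_i=0$.

**Definition 1.** The pair $(p,\phi)$ is a *PME* if
$$s\ge0\quad\text{and}\quad \pi_k\ge b_k-s_{i(k)}\ \text{ for all }k, \tag{1}$$
$$p(c-Ax^*)=0, \tag{2}$$
$$\phi x\le\phi x^*\ \text{ for every allocation }x, \tag{3}$$
and every winner $i$ has a *match*, meaning an allocation $x^{-i}$ without $i$ such that
$$p(c-Ax^{-i})=0,\qquad \phi x^{-i}=\phi x^*,\qquad \pi_k\le b_k\ \text{ whenever }x^{-i}_k=1. \tag{4}$$
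Its *total artificiality* is $\Phi=\sum_k\phi_k$. The minimum over all PMEs is $\Phi^*$, and a PME attaining it is a *MAP*.

These are the constraints of Day and Lubin's formulation (min-$\phi$). Condition (3) says that the artificial charges form a valid cut that is tight at $x^*$. A PME always exists (their Corollary 2).

Conditions (2) and (3) give
$$\pi x+p(c-Ax)\le\pi x^*\quad\text{for every allocation }x. \tag{5}$$
Hence $bx\le\pi x+\sum_i s_i\le bx^*$, so (1)–(3) certify that $x^*$ is efficient. Equality holds throughout for any other efficient allocation. Such an allocation therefore has the same PMEs and surpluses, and ties are harmless.

### 3.3. Computation

An *oracle algorithm* runs in polynomial time with an NP oracle. It may, in particular, solve polynomially many adaptively chosen MIPs of polynomial size. It cannot solve a $\Sigma_2^p$-hard problem unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$, which would collapse the polynomial hierarchy.

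**Definition 2.** A *$\gamma$-approximate MAP* is a PME with $\Phi\le\gamma\Phi^*$. Approximating MAP within $\gamma$ is *$\Sigma_2^p$-hard* on a class of CAs if the following holds. Instances of a $\Sigma_2^p$-complete problem map in polynomial time to CAs in the class, each supplied with $x^*$. The answer can then be recovered in polynomial time from each of the following alone:

- any number in $[\Phi^*,\gamma\Phi^*]$;
- the payment vector of any $\gamma$-approximate MAP.

**Proposition 1.** *Deciding whether $\Phi^*$ is at most a given rational number is in $\Sigma_2^p$.*

## 4. Approximating MAP Prices

### 4.1. Motivation and examples

Two small auctions show the sources of difficulty. Items are unique, and winning bids are bold.

**Example 1.** $\mathbf{b_1(A)=10}$; $\mathbf{b_2(BC)=20}$; $b_3(AB)=b_4(AC)=20$; $b_5(A)=10-\Delta$, where $0<\Delta\le10$. Another $r$ bidders each bid $20$ for $BC$.

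A match for bidder 1 raises at most $30-\Delta$, so this bounds PME revenue. Applying (5) to bid 3 alone gives $p_C\le10-\Delta$, and bid 4 gives $p_B\le10-\Delta$. Each of the $r$ losing bids on $BC$ then needs an artificial charge of at least $2\Delta$. A small shortfall in one match is paid for many times over.

**Example 2.** $\mathbf{b_1(A)=b_2(B)=b_3(E)=10}$; $\mathbf{b_4(CD)=20}$; $b_5(AB)=b_6(AC)=b_7(BC)=10$; $b_8(CD)=b_9(DE)=20$.

Bid 5 forces $\rho(1)+\rho(2)\ge10$, and bid 8 forces $\rho(4)=20$. A positive payment by bidder 3 can be matched only by bid 9 together with bid 6 or 7. This gives
$$\rho(3)=10-\min\{\rho(1),\rho(2)\}.$$
Bidder 3 pays her full bid only if $(\rho(1),\rho(2))$ is $(10,0)$ or $(0,10)$. Avoiding a shortfall forces a discrete choice.

Our reductions combine many such choices, which must then satisfy (3) for *every* allocation.

### 4.2. Relaxing and Repairing

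Let $E$ be the minimum of $\sum_k\phi_k$ subject only to (1), (2) and (4). This is (min-$\phi$) without its validity constraints. The linearization in Day and Lubin's Appendix D makes it a MIP of polynomial size. Clearly $E\le\Phi^*$.

**Theorem 1.** *For every CA,*
$$E\le\Phi^*\le(n^2+3)N\,E.$$
*Given $x^*$ and an optimal solution of the relaxation, a PME with $\Phi\le(n^2+3)NE$ can be computed with $n$ WDP calls and polynomial additional work.*

The repair has three steps. Raising each payment by at most $E$ makes $x^*$ revenue-maximizing, but leaves each match short by up to $nE$. Lowering the winners' prices one at a time restores the matches and loses at most $n^2E$ in revenue. Finally, moving about this amount from each natural price into the artificial charges restores (3).

### 4.3. A Matching Lower Bound

All three losses can occur together.

**Theorem 2.** *For every fixed $\delta\in(0,1)$, approximating MAP within $N^{3-\delta}$ is $\Sigma_2^p$-hard, even for single-minded bidders and unique items. Moreover, there are such CAs, with $N$ arbitrarily large, for which $\Phi^*/E=\Omega(N^3)$.*

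The second statement needs no complexity assumption. Since $n\le N$, the two theorems give the following.

**Corollary 1.** *An oracle algorithm computes an $O(N^3)$-approximate MAP for every CA. Unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$, no oracle algorithm guarantees a smaller constant exponent.*

## 5. Comparison to MRC and VCG under Strong Substitutes

A bidder has an *assignment* (OXS) valuation if she has slots, each holding at most one unit at an item-dependent value, and values a bundle by its best assignment to the slots. She bids on every nonempty bundle obtained by filling slots with items they accept. These valuations satisfy gross substitutes even when identical units are distinguished (Lehmann et al. 2006), so they are strong substitutes.

For this class, bipartite matching gives the efficient allocation and the VCG payments in polynomial time. Those payments form the unique MRC point (Ausubel and Milgrom 2002). They are therefore supported by a PME (Day and Lubin 2025, Corollary 3).

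**Theorem 3.** *For every fixed $\delta\in(0,1)$, approximating MAP within $N^{1-\delta}$ is $\Sigma_2^p$-hard, even when every bidder has an assignment valuation with at most three slots and all item types but one have unit supply.*

The reason is that a match may use bundles that bidders can afford but do not demand. Matching forces the prices of such bundles to stay high. The bundles forced in different matches can be recombined, and deciding whether some recombination violates (3) encodes a path problem with forbidden pairs.

Both reductions separate yes-instances from no-instances by an explicit threshold on $\Phi^*$. With Proposition 1, this yields the following.

**Corollary 2.** *Deciding whether $\Phi^*$ is at most a given number is $\Sigma_2^p$-complete, both in the class of Theorem 2 and in that of Theorem 3.*

## 6. Conclusions and Future Directions

Price matching itself needs only an NP oracle. Minimizing artificiality adds a quantifier that VCG and MRC do not have. Unless the hierarchy collapses, MAP has no polynomial-time constructible MIP formulation of polynomial size, even under strong substitutes. For general bids, the compact relaxation already attains the best exponent available to an oracle algorithm.

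These are worst-case results for total artificiality as Day and Lubin define it. They do not preclude good performance on practical instances or tractability under a different objective. Under strong substitutes, our bounds leave the best exponent between 1 and 3. We also leave open the case of two slots per bidder.

## Appendix A: Proofs of Theorems

### A.1. Proof of Proposition 1

Fix $x^*$ and the matches. Conditions (1)–(4) then define a polyhedron of nonnegative pairs $(p,\phi)$, and each inequality has polynomial encoding length. If the polyhedron is nonempty, $\Phi$ is minimized at a vertex, which has polynomial length by Cramer's rule.

Guess $x^*$, the matches and this vertex. Condition (3) is a coNP statement, and everything else can be checked in polynomial time. Efficiency of $x^*$ follows from (1)–(3). ∎

### A.2. Proof of Theorem 1

Let $(p,\phi)$, with matches $x^{-i}$, solve the relaxation. By (2), every allocation satisfies
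$$\pi x\le pAx+E\le pc+E\le\pi x^*+E. \tag{6}$$

Call a vector $\sigma$ of bid prices *admissible* if $0\le\sigma\le b$, condition (1) holds for $\sigma$ and the surpluses it induces, and $\sigma x\le\sigma x^*$ for all allocations. The *deficit* of winner $i$ is
$$\sigma x^*-\max\{\sigma x: x\text{ is an allocation without }i\}.$$

**Step 1: Raising payments.** Put $\eta_i=\min\{s_i,E\}$, $\eta=\sum_i\eta_i$ and $s'_i=s_i-\eta_i$. Define
$$\sigma^0_k=\max\{\,b_k-s'_{i(k)},\ \min\{b_k,\pi_k\}\,\}.$$
Then $0\le\sigma^0\le b$. By (1), $\sigma^0_k\le\pi_k+\eta_{i(k)}$, with equality on winning bids. Thus $\sigma^0$ satisfies (1) with surpluses $s'$, and $\sigma^0x^*=\pi x^*+\eta$.

Fix an allocation $x$. Call bidder $i$ *tight* if she has a bid $k$ in $x$ with $\sigma^0_k=b_k-s'_i$, or has no bid in $x$ and $s'_i=0$. If all bidders are tight, efficiency gives
$$\sigma^0x=bx-\sum_is'_i\le bx^*-\sum_is'_i=\sigma^0x^*.$$
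Otherwise some bidder $i$ is not tight. She has $s'_i>0$, so $\eta_i=E$. Her bid $k$ in $x$, if any, has $\sigma^0_k\le\pi_k$. By (6),
$$\sigma^0x\le\pi x+\eta-E\le\sigma^0x^*.$$
So $\sigma^0$ is admissible. On the bids of a match we have $\pi_k\le b_k$, hence $\sigma^0_k\ge\pi_k$. Every deficit is therefore at most $\eta\le nE$.

**Step 2: Removing deficits.** Start with $\sigma=\sigma^0$ and process each winner $i$ once. Compute her current deficit $\lambda$ with one WDP call. Replace $\sigma_k$ by $(\sigma_k-\lambda)^+$ on all her bids.

Deleting $k_i$ from $x^*$ shows that $\lambda\le\sigma_{k_i}$. So the revenue $\sigma x^*$ falls by exactly $\lambda$, and (1) is preserved. An allocation containing a bid of $i$ whose price remains positive also falls by $\lambda$. Any other allocation now costs no more than the best allocation without $i$, which costs exactly the new revenue. Hence $\sigma$ remains admissible, and the deficit of $i$ is zero.

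No allocation falls by more than $\lambda$, so no other deficit increases. At the end all deficits are zero, and
$$\sigma\le\sigma^0,\qquad \sigma x^*\ge pc+\eta-n^2E. \tag{7}$$

**Step 3: Separating natural and artificial prices.** Put
$$D=(n^2+1)E,\qquad p'_j=(p_j-D)^+,\qquad \phi'_k=(\sigma_k-p'a^k)^+.$$
We claim that every allocation satisfies
$$\sigma x+p'(c-Ax)\le\sigma x^*. \tag{8}$$
If $p'(c-Ax)=0$, this is admissibility. Otherwise $x$ leaves unsold a unit of an item with $p_j-p'_j=D$. Then $p'(c-Ax)\le p(c-Ax)-D$. Since $\sigma x\le pAx+E+\eta$, the left side of (8) is at most $pc+\eta-n^2E$, and (7) applies.

Apply (8) to the part of $x$ on which $\phi'$ is positive. This gives $\phi'x\le\sigma x^*-p'c$ for every allocation $x$. If $\sigma x=\sigma x^*$, we also have
$$\phi'x\ge\sigma x-p'Ax\ge\sigma x^*-p'c,$$
so both inequalities are equalities. Such an $x$ therefore sells every unit with a positive price $p'_j$, and $p'a^k+\phi'_k=\sigma_k\le b_k$ on its bids.

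Taking $x=x^*$ proves (2) and (3) for $(p',\phi')$. It also proves (1), because the new bid prices are at least $\sigma$ and equal $\sigma$ on winning bids. The allocations witnessing zero deficits prove (4).

Finally, $\phi'_k\le\phi_k+E+D|a^k|$. Since $K\le N$,
$$\sum_k\phi'_k\le E+KE+DN\le(n^2+3)NE.\qquad∎$$

### A.3. Tools for the Reductions

Let $\psi(u,y)$ be a CNF formula with nonempty clauses, where $u=(u_1,\dots,u_m)$ and $m\ge1$. Call it a *yes-instance* if $\psi(u,\cdot)$ is unsatisfiable for some assignment $u$. Recognizing yes-instances is $\Sigma_2^p$-complete (Stockmeyer 1976, Wrathall 1976).

Form one *stage* for each variable, containing its two literals, and one stage for each clause, containing its literals. Number the stages $1,\dots,q$, with stage $v\le m$ belonging to $u_v$. The members of the stages are *occurrences*, and there are $\omega$ of them. Two occurrences *conflict* if their literals are complementary.

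A *transversal* picks one occurrence from each stage, with no two in conflict. It *extends* $u$ if in the first $m$ stages it picks the literals true under $u$. Thus $\psi(u,\cdot)$ is satisfiable exactly when some transversal extends $u$.

We repeatedly use the following consequence of (4) and (5).

**Exchange rule.** *In a PME, suppose that deleting some bids from $x^*$ or from a match, and inserting others, gives an allocation. Then the inserted bids cost at most as much as the deleted bids.*

Deleted bids always have $\pi_k\le b_k$. By (1), a losing bidder's bid has $\pi_k\ge b_k$, and a bid of winner $i$ has $\pi_k-\rho(i)\ge b_k-b_{k_i}$.

### A.4. Proof of Theorem 2

**The auction.** Fix an integer $r\ge\omega$ and put $\varepsilon=1/r^2$. Indices range over $\ell\in\{1,\dots,r\}$, $v\in\{1,\dots,m\}$ and $\beta\in\{0,1\}$. Let $F$ contain one item for each stage and one for each conflicting pair. The other items are $t_{v\beta}$, $d_{\ell v\beta}$, $h_{\ell v}$, $h_0$, $e_\ell$, $z$ and $z'$. All have unit supply, and each bid below has its own bidder.

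| Bid | Bundle | Amount |
|---|---|---|
| $\mathbf G$ | $F$ and all $t_{v\beta}$ | $m+(q-1)\varepsilon$ |
| $\mathbf H$ | $h_0$ and all $h_{\ell v}$ | $rm+1$ |
| $\mathbf X_{\ell v\beta}$ | $d_{\ell v\beta}$ | $1$ |
| $\mathbf T_\ell$ | $e_\ell$ | $1$ |
| $\mathbf Z$ | $z,z'$ | $2$ |
| formula bid $o$ | the items of $F$ for the stage and conflicts of occurrence $o$; also $t_{v\beta}$ if $o$ is the literal "$u_v=\beta$" in stage $v$ | $\varepsilon$ |
| link $(\ell,v,\beta)$ | $d_{\ell v\beta},\,t_{v,1-\beta}$ | $1$ |
| pair $(\ell,v)$ | $d_{\ell v0},\,d_{\ell v1}$ | $1$ |
| key $(\ell,v,\beta)$ | $d_{\ell v\beta},\,h_{\ell v}$ | $1$ |
| trigger $\ell$ | $e_\ell,\,h_0$ | $2$ |
| two large bids | all $e_\ell$ and $z$; all $e_\ell$ and $z'$ | $r+1$ each |

Add one duplicate of $G$, one of $H$, and $r$ of $Z$, each from a new bidder. Then $N=O(rm+\omega^2)=O(r\omega)$. Let $x^*$ accept the bold bids. It sells every item.

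To see that $x^*$ is efficient, price the items of $F$ at $0$, each $t_{v\beta}$ at $1/2$, and all other items at $1$. Put $\phi=(q-1)\varepsilon$ on $G$ and its duplicate, $\phi=\varepsilon$ on formula bids of stages after $m$, and $\phi=0$ elsewhere. Conditions (1) and (2) follow from the table. For (3), an allocation containing $G$ or its duplicate contains no other charged bid. Any other allocation contains at most $q-m\le q-1$ charged bids.

**Lemma 1.** *Always $E\le3\omega\varepsilon$. In a yes-instance, $\Phi^*\le3\omega\varepsilon$.*

*Proof.* Given $u$, price the items of $F$, the items $t_{v,u_v}$ and the items $d_{\ell,v,u_v}$ at $0$. Price all others at $1$. Put $\phi=(q-1)\varepsilon$ on $G$ and its duplicate. Put $\phi=\varepsilon$ on each formula bid of natural price zero, and $\phi=0$ elsewhere. Then $\Phi\le3\omega\varepsilon$.

Every losing bid costs at least its amount, and every winning bid at most its amount. So (1) and (2) hold. The following changes to $x^*$ give matches.

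- For $G$, $H$ or $Z$, substitute a duplicate.
- For $X_{\ell v\beta}$, replace $X_{\ell v0}$ and $X_{\ell v1}$ by pair $(\ell,v)$.
- For $T_\ell$, delete $T_\ell$, $H$ and all $X_{\ell',v,u_v}$. Insert trigger $\ell$ and all keys $(\ell',v,u_v)$.

Each change sells all items, preserves $\phi x$, and inserts only bids priced at their amounts. So (4) holds.

If $\psi(u,\cdot)$ is unsatisfiable, no allocation contains $q$ charged formula bids, since they would form a transversal extending $u$. Then (3) holds as well. ∎

For a PME, define the shortfall $\Delta=r-\sum_\ell\rho(T_\ell)\ge0$. Exchanging $H$ and $Z$ for their duplicates shows that $\rho(H)=rm+1$ and $\rho(Z)=2$.

**Lemma 2.** *Every PME has $\Phi\ge2r\Delta$.*

*Proof.* In $x^*$, replace $Z$ and all $T_\ell$ by the large bid containing $z$. This leaves $z'$ unsold, so (5) gives
$$r+1+p_{z'}\le r-\Delta+2.$$
Thus $p_{z'}\le1-\Delta$, and likewise $p_z\le1-\Delta$. Each of the $r$ duplicates of $Z$ then has $\phi_k\ge2\Delta$. ∎

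**Lemma 3.** *In a no-instance, every PME has $\Delta\ge1$.*

*Proof.* Write $\mu_{\ell v}=\min_\beta\rho(X_{\ell v\beta})\le1$. Fix $\ell$, and let $u_v$ attain this minimum for each $v$. Some transversal extends $u$.

In $x^*$, delete $G$ and the $m$ bids $X_{\ell,v,u_v}$. Insert the $q$ formula bids of the transversal and the $m$ links $(\ell,v,u_v)$. This is feasible because the formula bids use $t_{v,u_v}$ and the links use $t_{v,1-u_v}$. The exchange rule gives
$$q\varepsilon+m\le m+(q-1)\varepsilon+\sum_v\mu_{\ell v}.$$
Summing over $\ell$ yields
$$\sum_{\ell,v}\mu_{\ell v}\ge r\varepsilon. \tag{9}$$

Now consider a match for $T_\ell$. There are three possibilities for $e_\ell$.

*It is unsold.* Inserting $T_\ell$ shows that $\rho(T_\ell)=0$, so $\Delta\ge1$.

*It goes to a large bid.* The one of $z,z'$ missing from that bid is unsold, since every bid containing it overlaps the large bid. Replace the large bid by $Z$ and all the $T$ bids. This gives $r-\Delta+2\le r+1$, so $\Delta\ge1$.

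*It goes to trigger $\ell$.* The match then contains neither $H$ nor its duplicate. Let $Q$ index the keys it contains. There is at most one for each $(\ell',v)$. Replace the trigger and these keys by $T_\ell$, $H$ and the corresponding $X$ bids. Then
$$\rho(T_\ell)+rm+1+\sum_{(\ell',v,\beta)\in Q}\rho(X_{\ell'v\beta})\le2+|Q|.$$
Rearranging and using (9),
$$1-\rho(T_\ell)\ \ge\ (rm-|Q|)+\sum_{Q}\rho(X_{\ell'v\beta})\ \ge\ \sum_{\ell',v}\mu_{\ell'v}\ \ge\ r\varepsilon.$$

If either of the first two cases occurs for some $\ell$, we are done. Otherwise $\Delta\ge r^2\varepsilon=1$. ∎

**Conclusion.** Put $\gamma=N^{3-\delta}$. Since $N=O(r\omega)$, taking $r$ to be a sufficiently large fixed power of $\omega$ ensures $3\gamma\omega\varepsilon<2r$. The auction has polynomial size.

In a yes-instance, $\gamma\Phi^*<2r$, so every $\gamma$-approximate MAP has $\Delta<1$ by Lemma 2. In a no-instance, every PME has $\Delta\ge1$, and $\Phi^*\ge2r$. Since $\Delta$ is determined by the payments, both requirements of Definition 2 hold.

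For the last statement, fix one no-instance and let $r$ grow. Then $N=\Theta(r)$, $E=O(r^{-2})$ and $\Phi^*\ge2r$. Theorem 1 ensures $E>0$, so $\Phi^*/E=\Omega(N^3)$. ∎

### A.5. Proof of Theorem 3

**The network.** An *arc* is an ordered pair $\alpha=(o,o')$ of conflicting occurrences. Its *mate* is $\bar\alpha=(o',o)$. Let $L$ be the number of arcs. The arcs with first entry $o$, in a fixed order, form the *route* of $o$. Every route is nonempty, because each variable's stage contains both its literals.

In each stage $v\le m$, with occurrences $o$ and $o'$, put $(o,o')$ and $(o',o)$ first on their routes. These two arcs share a *node*. Every other arc has its own node. Write $g(\alpha)$ for the node of $\alpha$, and $g_1$ for the shared node of stage 1.

An arc *leads to* the node of the next arc on its route. The last arc of a route leads to the first node of every route in the next stage. In stage $q$, it is instead *terminal*. A *path* is a sequence of arcs that starts at $g_1$ and ends with a terminal arc, each arc leading to the node of the next. A path thus follows one route in each stage.

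An assignment $u$ *activates* one arc at each node. At a shared node, this is the arc on the route of the literal true under $u$. Every choice of one arc per node arises from some $u$. By Section A.3,
$$\psi(u,\cdot)\text{ is satisfiable}\iff\text{some path of active arcs contains no two mates.} \tag{10}$$

**The auction.** The unique items are $f$, one item $h_\alpha$ per arc, and one item $d_g$ per index $g$. Here $g$ ranges over the nodes and one extra index $0$. There is also a multi-unit item $z$.

The integer $M$ and the number $\varepsilon\in(0,1/4]$ will be fixed below. In the table, each bracket is a slot, listing the items it accepts and their values.

| Bidder | Slots |
|---|---|
| $U_0,\dots,U_M$ | $[z:1]$ |
| $S_g$ | $[z:1]$, $\ [d_g:1;\ h_\alpha:1\text{ if }\alpha\text{ leads to }g;\ f:1+\varepsilon\text{ if }g=g_1]$ |
| $P_\alpha=P_{\bar\alpha}$ | $[h_\alpha:\frac54;\ d_{g(\alpha)}:\frac34]$, $\ [h_{\bar\alpha}:\frac54;\ d_{g(\bar\alpha)}:\frac34]$ |
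| $W$ | $[f:\frac54]$, $\ [z,\text{ any }d_g,\text{ any }h_\alpha:1]$, $\ [d_0,\text{ any }h_\alpha:\frac34]$ |
| $Y_1$ | $[f:1]$ |
| $Y_2$ | $[h_\alpha:1\text{ if }\alpha\text{ is terminal}]$ |

The bidders who accept $z$ are the $U$ bidders, the $S$ bidders and $W$. The supply of $z$ is one less than their number.

The bid of $P_\alpha$ on $\{d_{g(\alpha)},h_{\bar\alpha}\}$ is the *swap of $\alpha$*, and its amount is $2$. Let $K_0$ count the bids not made by $U$ bidders. It is polynomial in $\omega$ and independent of $M$. Also $M\le N\le M+1+3K_0$.

The allocation $x^*$ gives $z$ to each of $U_1,\dots,U_M$. It gives $\{z,d_g\}$ to $S_g$, $\{h_\alpha,h_{\bar\alpha}\}$ to $P_\alpha$, and $\{f,z\}$ to $W$. Price $f$ at $1+\varepsilon$ and everything else at $1$. Every slot is then filled or left empty optimally, and every unit is sold. This is a natural WE, so $x^*$ is efficient.

**Lemma 4.** *Always $E\le3K_0\varepsilon$. In a yes-instance, $\Phi^*\le3K_0\varepsilon$.*

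*Proof.* Fix $u$. Let $\nu_k$ count the items other than $z$ in bid $k$. Define a mark $\chi_k$ as follows.

- $\chi_k=1$ for bids of $S_{g_1}$ containing $f$.
- $\chi_k=-1$ for bids of $W$ that omit $f$ and have $\nu_k\ge1$.
- $\chi_k=-1$ for bids of $P$ bidders that contain a $d$ item and are not swaps of active arcs.
- $\chi_k=0$ otherwise.

Set $p_z=1$, price every other item at $1-\varepsilon$, and put $\phi_k=\varepsilon(\nu_k+\chi_k)$. Then $\pi_k=|a^k|+\varepsilon\chi_k$. We have $0\le\phi_k\le3\varepsilon$, and $\phi_k=0$ for the $U$ bidders. Hence $\Phi\le3K_0\varepsilon$.

Bids of $U$, $S$ and $Y$ bidders are priced at their amounts. Bidder $W$ has surplus $1/4$, and each $P$ bidder has surplus $1/2$. Their bids satisfy $b_k\le|a^k|+s_{i(k)}$, and those marked $-1$ satisfy $b_k\le|a^k|$. So (1) holds, as does (2).

For the match of any winner, delete her bid from $x^*$ and give $z$ to $U_0$. For a $U$ bidder this suffices. For the others, make these further changes.

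- For $W$, give $f$ to $Y_1$.
- For $P_\alpha$, change $W$'s bundle to $\{f,h_\alpha,h_{\bar\alpha}\}$.
- For $S_0$, change $W$'s bundle to $\{f,z,d_0\}$.
- For $S_g$ with $g\ne0$, let $\alpha$ be the active arc at $g$. Change $P_\alpha$'s bid to the swap of $\alpha$, and $W$'s bundle to $\{f,z,h_\alpha\}$.

Each allocation sells every unit and uses only bids with $\chi_k=0$ and $b_k\ge|a^k|$. So (4) holds.

Suppose that an allocation $x$ violates (3). It has at most one bid marked $+1$. So it must contain such a bid, sell every item other than $z$, and contain no bid marked $-1$. In particular, $S_{g_1}$ holds $f$, and $W$ holds at most a unit of $z$.

Whenever the second slot of $S_g$ holds an item other than $d_g$, the item $d_g$ must go to a $P$ bidder. It must do so through the swap of the active arc $\alpha$ at $g$. Then $h_\alpha$ must go to $Y_2$, or to the second slot of some $S_{g'}$ such that $\alpha$ leads to $g'$.

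Starting from $g_1$, this traces a path of active arcs whose swaps all belong to $x$. The swaps of two mates are different bids of the same bidder, so the path contains no two mates. By (10), $\psi(u,\cdot)$ is satisfiable. In a yes-instance, a suitable $u$ therefore gives a PME. ∎

For a PME, let $\tau=\max_g\,(2-\rho(S_g))$ be the largest surplus of an $S$ bidder.

**Lemma 5.** *Every PME has $\Phi\ge M\tau$.*

*Proof.* Let $g$ attain $\tau$. In $x^*$, delete $S_g$, insert $U_0$, and change $W$'s bundle to $\{f,d_g\}$. This bundle has the same value as $\{f,z\}$, so it costs at least $\rho(W)$. One unit of $z$ is now unsold. By (5), $1+p_z\le\rho(S_g)$, so $p_z\le1-\tau$.

Exchanging any of $U_1,\dots,U_M$ for $U_0$ shows that she pays at least $1$. Each of them therefore has an artificial charge of at least $\tau$. ∎

**Lemma 6.** *In a no-instance, every PME with $\Phi\le1/32$ has $\tau\ge\varepsilon/(2L+1)$.*

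*Proof.* The bids of $U_0$ and $Y_1$ give $p_z,p_f\ge1-\Phi$. For any other item $j$, the bid of $W$ on $\{f,j\}$ costs at least $\rho(W)$, so $p_j\ge p_z-\Phi$. All prices are thus at least $15/16$.

Every match therefore sells every unit and uses only bids with $b_k>|a^k|-1/4$. This excludes all bids of $P$ bidders that contain a $d$ item, except swaps. It also excludes $W$'s bids $\{z,j\}$ with $j\ne f$. Moreover, in a match for $S_g$, every other bidder who accepts $z$ holds a unit of it.

*The payment of $W$.* Exchanging $W$ for $U_0$ and $Y_1$ in $x^*$ gives $\rho(W)\ge2$. In a match for $S_0$, only $W$ can buy $d_0$, so she holds $\{f,z,d_0\}$. Replace this bid and that of $U_0$ by the winning bids of $W$ and $S_0$. This gives $\rho(W)+\rho(S_0)\le3+1$. Hence
$$2\le\rho(W)\le2+\tau. \tag{11}$$

*The prices of swaps.* Consider a match for $S_g$ with $g\ne0$. Since $W$ holds $z$, she cannot hold $d_g$. So the match contains the swap of an arc $\alpha$ at $g$. The item $h_\alpha$ goes to one of three bids. In each case, removing it lowers that bidder's price by at most $1+\tau$:

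- $W$'s bid on $\{f,z,h_\alpha\}$ costs at most $3$, and her bid on $\{f,z\}$ at least $2$.
- A bid of $S_{g'}$ on $\{z,h_\alpha\}$ costs at most $2$, and her bid on $\{z\}$ at least $1-\tau$.
- $Y_2$'s bid costs at most $1$ and is simply deleted.

Remove $h_\alpha$ in this way. Return $P_\alpha$ to her winning bid, and replace $U_0$ by the winning bid of $S_g$. The exchange rule gives
$$\pi(\text{swap of }\alpha)-\rho(P_\alpha)\ \ge\ \rho(S_g)-1-(1+\tau)\ \ge\ -2\tau. \tag{12}$$

*Recombining the swaps.* We have found one arc satisfying (12) at each node. These are the active arcs of some $u$. By (10), they contain a path $\alpha_1,\dots,\alpha_\ell$ with no two mates. Let $g_1,\dots,g_\ell$ be its nodes. Change $x^*$ as follows.

- Delete $W$. Give $z$ to $U_0$ and $h_{\alpha_\ell}$ to $Y_2$.
- Change $S_{g_1}$'s bundle to $\{z,f\}$. For $i>1$, change $S_{g_i}$'s bundle to $\{z,h_{\alpha_{i-1}}\}$.
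- Change each $P_{\alpha_i}$'s bid to the swap of $\alpha_i$.

The bidders $P_{\alpha_i}$ are distinct, so this is an allocation. By (11), the first change adds at least $-\tau$ to the total price. By (1), the second adds at least $\varepsilon$. By (12), the third adds at least $-2\ell\tau$. The exchange rule now gives $\varepsilon\le(2\ell+1)\tau\le(2L+1)\tau$. ∎

**Conclusion.** Put $\gamma=N^{1-\delta}$. Choose $M\ge384$, polynomial in $\omega$, so that $3\gamma K_0(2L+1)<M$. Since $N$ does not depend on $\varepsilon$, we may then set $\varepsilon=N^{-6}$.

By Theorem 1 and Lemma 4, every $\gamma$-approximate MAP has
$$\Phi\le N\cdot(n^2+3)N\cdot3K_0\varepsilon\le12N^5\varepsilon\le1/32.$$
In a no-instance, Lemma 6 therefore gives $\tau\ge\varepsilon/(2L+1)$ for every such PME. Lemma 5, applied to a MAP, gives $\Phi^*\ge M\varepsilon/(2L+1)$.

In a yes-instance, $\gamma\Phi^*\le3\gamma K_0\varepsilon<M\varepsilon/(2L+1)$. By Lemma 5, every $\gamma$-approximate MAP then has $\tau<\varepsilon/(2L+1)$.

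Since $\tau$ is determined by the payments, both requirements of Definition 2 hold. ∎
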